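\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,float,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Viol}{Viol}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}

\title{\textbf{Primal Methods for Variational Inequalities with a Binding Safeguard: Last-Iterate Rates, Degenerate Constraints, and Lower Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Yao et al.\ \cite{YJSY} recently added a norm safeguard to primal methods for monotone variational inequalities with convex functional constraints. They choose it so large that it never binds, and they show that the last iterate of a single-step method fails on a rotation. We ask what the safeguard does when it is allowed to bind. We replace the ball $\|v\|\le V$ by the shifted ball $\|v+\alpha x\|\le\alpha R$, where $R$ bounds the radius of the feasible set, and we continue to ignore all strictly satisfied constraints. For Lipschitz monotone operators under Slater's condition, this one change makes the last iterate of their parameter-free method succeed: its strong gap is $\cO(1/\sqrt T)$ and its constraint violation is $\cO(\log T/T)$. A parameter-free extragradient version attains $\cO(1/T)$ for both. With momentum we obtain the same $\cO(1/T)$ bounds with no constraint qualification, using one operator evaluation and one subproblem per iteration. To our knowledge, the best earlier joint rate in that generality was $\cO(1/\sqrt T)$, for the weak gap of an averaged iterate. Finally, we prove that the single-step rate is sharp for every adaptive parameter schedule, and sharp up to a factor $\sqrt{\log T}$ for every output rule.
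\end{abstract}

\noindent\textbf{Keywords.} Variational inequality; functional constraints; velocity polytope; last-iterate convergence; constraint qualification; lower bounds.

\noindent\textbf{Mathematics Subject Classification.} 90C33, 65K15, 90C25, 68Q25.

\section{Introduction}

Equilibrium problems with shared resources and constrained minimax problems can be written as a variational inequality: find $x^*\in\cC$ with
\begin{equation}\label{eq:VI}
F(x^*)^\top(x^*-u)\le0,\qquad\forall u\in\cC .
\end{equation}
Here $F$ is monotone and $\cC=\{x\in X\mid g_i(x)\le0,\ i\in[m]\}$. The $g_i$ are smooth and convex, and $X$ is a simple set, typically a ball $B(0,R)$ known to contain every feasible point. A candidate $x$ is judged by its constraint violation and by either the strong gap $\max_{u\in\cC}F(x)^\top(x-u)$ or the smaller weak gap $\max_{u\in\cC}F(u)^\top(x-u)$.

\paragraph{Historical context.} When one can project onto $\cC$, the extragradient method \cite{Kor} has an $\cO(1/T)$ weak gap after averaging \cite{Nem}, but its last iterate can have gap $\Omega(1/\sqrt T)$ \cite{GPDO}. Anchoring gives last-iterate rates of $\cO(1/\sqrt T)$ for gradient steps \cite{Sur,CZ26} and $\cO(1/T)$ for extragradient or reflected steps \cite{YR,COZ,CZ23}. Another line of work moves toward a best response over $\cC$ \cite{HS,Hough}. With a regularized best response, Chen and Mazumdar \cite{CM} obtained a last-iterate rate of $\widetilde\cO(1/\sqrt T)$. All these methods optimize over the whole of $\cC$ at every step.

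\paragraph{Primal-dual methods.} Boob et al.\ \cite{BDK} and Wu et al.\ \cite{WLO} reach a weak gap and violation of $\epsilon$ with $\cO(1/\epsilon)$ operator evaluations. The latter need only $\cO(1/\sqrt\epsilon)$ constraint gradients. Chavdarova et al.\ \cite{CYPJ} prove an $\cO(1/\sqrt T)$ last-iterate rate using nonlinear subproblems. One can also apply an anchored method to the Lagrangian operator. These guarantees require an optimal Lagrange multiplier, and their constants depend on it.

\paragraph{Primal methods.} Muehlebach and Jordan \cite{MJ22} constrain the velocity $v$ instead of the position. They impose $\alpha g_i(x)+\nabla g_i(x)^\top v\le0$ only for those $i$ with $g_i(x)\ge0$. Zhang et al.\ \cite{ZHM} extended this constrained gradient method (CGM) to \eqref{eq:VI}. Without any constraint qualification, they proved an $\cO(1/\sqrt T)$ weak gap and violation for the averaged iterate.

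Yao et al.\ \cite{YJSY} added a safeguard $\|v\|\le V$ to the subproblem and a projection of the iterate onto $B(0,R)$. For merely monotone operators, the feasibility bounds of their extragradient and parameter-free methods do not tend to zero. They also prove that, with $\alpha=0$ and inactive safeguards, the single-step method never approaches the solution of a planar rotation. They interpret both facts as costs inherent in primal methods.

Their safeguard is a proof device, and $V$ is chosen so that it is inactive at the solution of the subproblem. We ask: \emph{what happens if the safeguard is made as small as possible?} The analysis of CGM needs the comparison velocities $\alpha(u-x)$, $u\in\cC$, to be admissible. If we only know that $\cC\subseteq B(0,R)$, the smallest set sure to contain them is
\begin{equation}\label{eq:ball}
\{v\mid\|v+\alpha x\|\le\alpha R\}.
\end{equation}
This ball is not centered at zero, and it shrinks as $\alpha\to0$. We call CGM with this binding safeguard BCGM. Table~\ref{tab:comp} summarizes the answer.

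\begin{table}[htbp]
\centering\small
\caption{Guarantees for Lipschitz monotone operators and smooth convex constraints. Rows 2 and 3 also cover continuous operators. Rows 3 and 4 are as stated in \cite{YJSY}.}
\label{tab:comp}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Method}&\textbf{Qualification}&\textbf{Iterate}&\textbf{Gap}&\textbf{Violation}\\
\midrule
Primal-dual \cite{BDK,WLO}&multipliers&average&weak, $1/T$&$1/T$\\
CGM \cite{ZHM}&none&average&weak, $1/\sqrt T$&$1/\sqrt T$\\
Parameter-free \cite{YJSY}&none&average&weak, $1/\sqrt T$&$\cO(1)$\\
Extragradient \cite{YJSY}&linear independence&average&weak, $1/T$&$\cO(1)$\\
\midrule
Theorem~\ref{thm:single}(a)&Slater&last&strong, $1/\sqrt T$&$\log T/T$\\
Theorem~\ref{thm:single}(b)&none&last&strong, $1/\sqrt T$&$1/\sqrt T$\\
Theorem~\ref{thm:extra}&Slater&last&strong, $1/T$&$1/T$\\
Theorem~\ref{thm:mom}&none&last&strong, $1/T$&$1/T$\\
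\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} We show that \eqref{eq:ball} removes both costs, even if the stepsizes of the parameter-free method of \cite{YJSY} are left unchanged. The difficulty is that the subproblem changes discontinuously as constraints enter and leave it, and the method remembers none of them. We prove that the constraints that bind in one subproblem always reappear in the next, which makes the optimal value of the subproblem a Lyapunov function. The same argument gives an extragradient method with the optimal $\cO(1/T)$ last-iterate gap and no explicit anchor, momentum or averaging. A different argument shows that momentum removes the need for any constraint qualification at that rate. We also prove an $\widetilde\Omega(1/\epsilon^2)$ lower bound for single-step BCGM with arbitrary output. It holds in dimension three with Lipschitz constant one, whereas the $\Omega(1/\epsilon^2)$ bound stated in \cite{YJSY} for a wider class uses a Lipschitz constant of order $1/\epsilon$.

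Section~\ref{sec:prelim} contains the assumptions and the Lyapunov estimate. Sections~\ref{sec:single}, \ref{sec:extra} and \ref{sec:mom} treat the three methods. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. All subproblems are solved exactly. The first two assumptions are in force throughout.

\begin{assumption}\label{ass:F}
The set $X\subset\mathbb R^d$ is compact and convex, with diameter $\Delta>0$. The operator $F$ is monotone and $L$-Lipschitz on $X$, with $L>0$. We write $L_F=\max_X\|F\|$.
\end{assumption}

\begin{assumption}\label{ass:g}
Every $g_i$ is convex with $\ell_g$-Lipschitz gradient on $\mathbb R^d$, and is $L_g$-Lipschitz on $X$. The set $\cC$ is nonempty.
\end{assumption}

\begin{assumption}[Slater's condition for the curved constraints]\label{ass:S}
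There are $\hat x\in\cC$ and $s>0$ such that $g_i(\hat x)\le-s$ for every non-affine $g_i$. We put $\chi=\ell_g\Delta^2/s$, and $\chi=0$ if all $g_i$ are affine.
\end{assumption}

Assumption~\ref{ass:S} is used only where stated. It always holds for affine constraints, and it is weaker than the uniform linear independence assumed in \cite{YJSY}. No algorithm needs to know $\hat x$ or $s$.

\begin{definition}
For $x\in X$, let
\[
\Gap(x)=\max_{u\in\cC}F(x)^\top(x-u),\qquad \Viol(x)=\max_{i\in[m]}g_i(x)_+ .
\]
We call $x$ a \emph{strong $\epsilon$-solution} if both are at most $\epsilon$. By monotonicity, it is then a weak $\epsilon$-solution in the sense of \cite{ZHM,YJSY}.
\end{definition}

\paragraph{The safeguarded velocity polytope.} Let $I_x=\{i\mid g_i(x)\ge0\}$, and write $g_i(x;u)=g_i(x)+\nabla g_i(x)^\top(u-x)$. For $x\in X$ and $\alpha>0$, define
\begin{align*}
\mathcal W_\alpha(x)&=\{v\in\alpha(X-x)\mid\alpha g_i(x)+\nabla g_i(x)^\top v\le0,\ \forall i\in I_x\},\\
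\cP(x)&=\{u\in X\mid g_i(x;u)\le0,\ \forall i\in I_x\}.
\end{align*}
Then $\mathcal W_\alpha(x)=\alpha(\cP(x)-x)$, and $\cC\subseteq\cP(x)$ by convexity. Given $f\in\mathbb R^d$, the subproblem is
\begin{equation}\label{eq:QP}
v_\alpha(x,f)=\argmin_{v\in\mathcal W_\alpha(x)}\tfrac12\|v+f\|^2 .
\end{equation}
For $X=B(0,R)$ the safeguard is \eqref{eq:ball}, so \eqref{eq:QP} has linear constraints and one ball constraint, as in \cite{YJSY}. For a box $X$ it is a quadratic program. It is convenient to work with the target point
\[
p_\alpha(x,f)=x+v_\alpha(x,f)/\alpha=\proj_{\cP(x)}(x-f/\alpha).
\]
A step $x+\eta v_\alpha(x,f)$ equals $x+\theta(p_\alpha(x,f)-x)$ with $\theta=\alpha\eta$. For $\theta\le1$ it stays in $X$, so the projection safeguard of \cite{YJSY} becomes redundant.

Our Lyapunov function is
\[
\Phi_\alpha(x)=\max_{u\in\cP(x)}\Bigl\{F(x)^\top(x-u)-\frac\alpha2\|u-x\|^2\Bigr\}.
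\]
The maximum is attained at $p_\alpha(x,F(x))$, so one subproblem evaluates it. It is nonincreasing in $\alpha$, and
\begin{equation}\label{eq:cert}
\Phi_\alpha(x)\le L_F\Delta,\qquad\Gap(x)\le\Phi_\alpha(x)+\frac\alpha2\Delta^2 .
\end{equation}
This is a version of Fukushima's regularized gap function \cite{Fuk}. With \emph{all} constraints linearized, it was studied by Taji and Fukushima \cite{TF}, and a related function appears in the continuous-time stability analysis of Allibhoy and Cort\'es \cite{AC}. Our version is discontinuous in $x$. The next lemma takes the place of continuity.

\begin{lemma}[Binding constraints persist]\label{lem:persist}
Let Assumption~\ref{ass:S} hold. Let $x\in X$, $\alpha>0$, $\|f\|\le L_F$ and $\theta\in(0,1]$. Put $q=p_\alpha(x,f)$ and $x^+=x+\theta(q-x)$. Then, for all $u\in\cP(x^+)$,
\[
\bigl(f+\alpha(q-x)\bigr)^\top(q-u)\le\frac\kappa2\|u-q\|^2,\qquad\kappa:=\chi\theta\Bigl(\frac{L_F}\Delta+\frac\alpha4\Bigr).
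\]
\end{lemma}

\begin{proof}
Let $n=f+\alpha(q-x)$ and $\mathcal B=\{i\in I_x\mid g_i(x;q)=0\}$. Deleting the finitely many constraints that are slack at $q$ does not change the projection. Hence
\begin{equation}\label{eq:opt}
n^\top(w-q)\ge0\quad\text{for all }w\in X\text{ with }g_i(x;w)\le0,\ i\in\mathcal B .
\end{equation}
For $i\in\mathcal B$, convexity gives $g_i(x^+)\ge g_i(x;x^+)=(1-\theta)g_i(x)\ge0$. Thus $i\in I_{x^+}$, and so $g_i(x^+;u)\le0$. If $g_i$ is affine, this says $g_i(x;u)\le0$. If all constraints are affine, taking $w=u$ finishes the proof.

For a non-affine $g_i$ with $i\in\mathcal B$, put $e=\nabla g_i(x^+)-\nabla g_i(x)$. Smooth convex functions satisfy \cite[Theorem~2.1.5]{Nes}
\[
g_i(x^+)-g_i(x;x^+)\ge\frac{\|e\|^2}{2\ell_g},\qquad e^\top(x^+-x)\ge\frac{\|e\|^2}{\ell_g}.
\]
Since $u-x^+=(u-q)+\frac{1-\theta}\theta(x^+-x)$ and $\frac12+\frac{1-\theta}\theta\ge\frac1{2\theta}$,
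\begin{align*}
g_i(x;u)&\le g_i(x;u)-g_i(x^+;u)=-\bigl[g_i(x^+)-g_i(x;x^+)\bigr]-e^\top(u-x^+)\\
&\le-\frac{\|e\|^2}{2\theta\ell_g}+\|e\|\,\|u-q\|\le\frac{\theta\ell_g}2\|u-q\|^2=:\zeta .
\end{align*}
Also $g_i(x;\hat x)\le g_i(\hat x)$ for every $i$. Therefore $w=(su+\zeta\hat x)/(s+\zeta)$ is admissible in \eqref{eq:opt}, which gives
\[
n^\top(q-u)\le\frac\zeta s\,n^\top(\hat x-q)\le\frac\zeta s\Bigl(L_F\Delta+\frac\alpha4\Delta^2\Bigr)=\frac\kappa2\|u-q\|^2 .
\]
Here we used $(q-x)^\top(\hat x-q)\le\frac14\|\hat x-x\|^2$.
\end{proof}

\begin{lemma}[Descent of the subproblem value]\label{lem:descent}
In the setting of Lemma~\ref{lem:persist}, let $p=p_\alpha(x,F(x))$ and $0<\alpha'\le\alpha$. Then
\[
\Phi_{\alpha'}(x^+)\le(1-\theta)\Phi_\alpha(x)+\frac{\alpha-(1-\theta)\alpha'}2\Delta^2+E,
\]
where
\[
E=\max_{0\le r\le\Delta}\Bigl\{\|F(x^+)-f\|\,r-\frac{\alpha-\kappa}2r^2\Bigr\}-\frac{(1-\theta)\alpha}2\|q-p\|^2 .
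\]
\end{lemma}

\begin{proof}
Fix $u\in\cP(x^+)$ and put $r=\|u-q\|\le\Delta$. We have $x^+-q=(1-\theta)(x-q)$, and monotonicity gives $(F(x^+)-F(x))^\top(q-x)\ge0$. The function maximized in $\Phi_\alpha(x)$ is $\alpha$-strongly concave with maximizer $p$, and $q\in\cP(x)$. Hence
\[
F(x^+)^\top(x^+-q)\le(1-\theta)F(x)^\top(x-q)\le(1-\theta)\Bigl[\Phi_\alpha(x)+\frac\alpha2\|q-x\|^2-\frac\alpha2\|q-p\|^2\Bigr].
\]
By Lemma~\ref{lem:persist},
\[
f^\top(q-u)\le\alpha(q-x)^\top(u-q)+\frac\kappa2r^2=\frac\alpha2\|u-x\|^2-\frac\alpha2\|q-x\|^2-\frac{\alpha-\kappa}2r^2 .
\]
Adding these two bounds and $(F(x^+)-f)^\top(q-u)\le\|F(x^+)-f\|r$ yields
\[
F(x^+)^\top(x^+-u)\le(1-\theta)\Phi_\alpha(x)+\frac\alpha2\|u-x\|^2-\frac{\theta\alpha}2\|q-x\|^2+E .
\]
Moreover,
\[
\|u-x^+\|^2=(1-\theta)\|u-x\|^2+\theta r^2-\theta(1-\theta)\|q-x\|^2\ge(1-\theta)\|u-x\|^2-\theta\|q-x\|^2 .
\]
Subtract $\alpha'/2$ times this inequality from the previous one, use $\alpha'\le\alpha$ and $\|u-x\|\le\Delta$, and maximize over $u$.
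\end{proof}

Feasibility follows from the two-case argument of \cite{ZHM}. The safeguard bounds each step by $\theta\Delta$, whatever the size of $F$.

\begin{lemma}[Constraint violation]\label{lem:feas}
Let $x_0\in X$ and $x_{t+1}=x_t+\theta_t(q_t-x_t)$, with $q_t\in\cP(x_t)$ and $\theta_t\in(0,1]$. Then
\begin{equation}\label{eq:cases}
g_i(x_{t+1})\le\begin{cases}(1-\theta_t)g_i(x_t)+\frac12\ell_g\theta_t^2\Delta^2,&i\in I_{x_t},\\ \theta_tL_g\Delta,&i\notin I_{x_t}.\end{cases}
\end{equation}
If $\theta_t=2/(t+2)$, then $\Viol(x_T)\le2G/(T+1)$ for all $T\ge1$, where $G:=\max\{L_g\Delta,\ell_g\Delta^2\}$.
\end{lemma}

\begin{proof}
The first case follows from smoothness and $g_i(x_t;x_{t+1})\le(1-\theta_t)g_i(x_t)$. The second follows from $g_i(x_t)<0$ and Lipschitz continuity. For $\theta_t=2/(t+2)$, the second bound is at most $2G/(t+2)$. By induction, the first is at most
\[
\frac{2G}{t+2}\Bigl(\frac t{t+1}+\frac1{t+2}\Bigr)\le\frac{2G}{t+2}.
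\]
No hypothesis on $\Viol(x_0)$ is needed, because $\theta_0=1$.
\end{proof}

\section{Single-Step Methods: Last-Iterate Convergence}\label{sec:single}

With $\sigma=1$ and $\delta=0$, the following algorithm is the parameter-free method of \cite[Section~6]{YJSY} with the safeguard changed and the final averaging omitted.

\begin{algorithm}[H]
\caption{BCGM--Single}\label{alg:single}
\begin{algorithmic}[1]
\Require $x_0\in X$, scale $\sigma>0$, tolerance $\delta\ge0$
\For{$t=0,1,\dots$}
\State Set $\alpha_t=\sigma/\sqrt{t+1}$, $\eta_t=1/(\sigma\sqrt{t+1})$ and $\delta_t=\delta/\sqrt{t+1}$
\State Compute $v_t=v_{\alpha_t}(x_t,F(x_t))$ for the constraint functions $g_i-\delta_t$
\State $x_{t+1}=x_t+\eta_tv_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:S} holds and $\delta=0$. In this case put $K=\chi(L_F/\Delta+\sigma/4)$.
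\item[(b)] $\delta>0$ and $\delta\ge\ell_g\Delta(2L_F/\sigma+\Delta/2)$. In this case put $K=0$.
\end{enumerate}
Then the iterates of Algorithm~\ref{alg:single} satisfy, for every $T\ge1$,
\begin{align*}
\Gap(x_T)&\le2\Bigl(\sigma+\frac{L^2}\sigma\Bigr)\frac{\Delta^2}{\sqrt T}+\frac{2K^3\Delta^2}{\sigma^2T},\\
\Viol(x_T)&\le\frac{L_g\Delta+\frac12\ell_g\Delta^2(1+\ln T)}T+\frac{2\delta}{\sqrt T}.
\end{align*}
\end{theorem}

\begin{proof}
Here $\theta_t=\alpha_t\eta_t=1/(t+1)$. Let $\Phi_t$ denote $\Phi_{\alpha_t}(x_t)$ computed with the functions $g_i-\delta_t$.

\paragraph{Optimality.} Apply Lemma~\ref{lem:descent} to the functions $g_i-\delta_t$, with $f=F(x_t)$ and $\alpha'=\alpha_{t+1}$. Lowering $\delta_t$ to $\delta_{t+1}$ adds and tightens constraints in $\cP(x_{t+1})$, so the resulting bound applies to $\Phi_{t+1}$.

In case (a), $\kappa_t\le K\theta_t$. In case (b), every point of $\cC$ is a Slater point for the shifted functions, with $s=\delta_t$. Therefore
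\[
\kappa_t\le\frac{\ell_g\Delta(L_F+\sigma\Delta/4)}{\delta\sqrt{t+1}}\le\frac{\alpha_t}2 .
\]
Since $\|F(x_{t+1})-f\|\le L\theta_t\Delta$, in both cases
\[
E\le\max_{r\ge0}\Bigl\{L\theta_t\Delta r-\frac{\alpha_t}4r^2\Bigr\}+\frac{\Delta^2}2\Bigl(\kappa_t-\frac{\alpha_t}2\Bigr)_+
\le\theta_t\Delta^2\Bigl[L^2\eta_t+\frac12\Bigl(K-\frac\sigma2\sqrt{t+1}\Bigr)_+\Bigr].
\]
Also $(t+1)\alpha_t-t\alpha_{t+1}\le\frac32\alpha_t$, because $\alpha_t-\alpha_{t+1}\le\alpha_t/(2(t+1))$. Multiplying the bound of Lemma~\ref{lem:descent} by $t+1$ gives
\[
(t+1)\Phi_{t+1}\le t\Phi_t+\Bigl(\frac{3\sigma}4+\frac{L^2}\sigma\Bigr)\frac{\Delta^2}{\sqrt{t+1}}+\frac{\Delta^2}2\Bigl(K-\frac\sigma2\sqrt{t+1}\Bigr)_+ .
\]
The last term is at most $K\Delta^2/2$, and it is nonzero for at most $4K^2/\sigma^2$ indices. Summing over $t<T$,
\[
T\Phi_T\le\Bigl(\frac{3\sigma}2+\frac{2L^2}\sigma\Bigr)\Delta^2\sqrt T+\frac{2K^3\Delta^2}{\sigma^2}.
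\]
The shifted set $\cP(x_T)$ contains $\cC$, so \eqref{eq:cert} applies and gives the gap bound.

\paragraph{Feasibility.} Put $b_t=t\Viol(x_t)$. Applying \eqref{eq:cases} to $g_i-\delta_t$ gives
\[
b_{t+1}\le\max\Bigl\{b_t+\delta_t+\frac{\ell_g\Delta^2}{2(t+1)},\ (t+1)\delta_t+L_g\Delta\Bigr\}.
\]
Since $(t+1)\delta_t\le\sum_{k\le t}\delta_k$, induction yields
\[
b_T\le L_g\Delta+\sum_{t<T}\Bigl(\delta_t+\frac{\ell_g\Delta^2}{2(t+1)}\Bigr)\le L_g\Delta+2\delta\sqrt T+\frac{\ell_g\Delta^2}2(1+\ln T).\qedhere
\]
\end{proof}

\begin{remark}
The impossibility theorem of \cite[Section~7]{YJSY} assumes $\alpha=0$ and inactive safeguards, so there is no contradiction. To see the mechanism, suppose the subproblem has multipliers $\lambda_i$ for the linear constraints and $\nu$ for the ball \eqref{eq:ball}. Then
\[
v=-\frac{F(x)+\sum_i\lambda_i\nabla g_i(x)+\nu\alpha x}{1+\nu}.
\]
A binding safeguard thus acts as an anchor whose weight is chosen by the subproblem. A ball centered at zero does not produce the term $\nu\alpha x$. When there are no functional constraints, Algorithm~\ref{alg:single} is a regularized best-response method of the kind analyzed in \cite{CM}.
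\end{remark}

\section{Extragradient Methods: The Optimal Rate without Problem Constants}\label{sec:extra}

The extragradient method of \cite{YJSY} builds a new polytope at the half-step. We use one polytope for both subproblems, because the velocity can jump when $I_x$ changes. Since $\Phi_\alpha$ is computable, the stepsize can be tuned without knowing $L$, $L_F$ or $\chi$.

\begin{algorithm}[H]
\caption{BCGM--Extra}\label{alg:extra}
\begin{algorithmic}[1]
\Require $x_0\in X$ and any initial value $\sigma>0$
\For{$t=0,1,\dots$}
\State Set $\theta_t=2/(t+2)$. If $t\ge1$, double $\sigma$ as long as $\Phi_{\sigma\theta_t}(x_t)>\frac32\sigma\theta_t\Delta^2$
\State Set $\sigma_t=\sigma$, $\eta_t=1/\sigma_t$ and $\alpha_t=\sigma_t\theta_t$
\State $x_{t+1/2}=x_t+\eta_t\,v_{\alpha_t}(x_t,F(x_t))$
\State $x_{t+1}=x_t+\eta_t\,v_{\alpha_t}(x_t,F(x_{t+1/2}))$
\EndFor
\end{algorithmic}
\end{algorithm}

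\begin{theorem}\label{thm:extra}
Let Assumption~\ref{ass:S} hold. Put $M=2L+\frac54\chi L_F/\Delta$ and $\bar\sigma=\max\{\sigma_0,M\}$. Algorithm~\ref{alg:extra} doubles $\sigma$ at most $\log_2(3\bar\sigma/\sigma_0)$ times in total, and for every $T\ge1$,
\[
\Gap(x_T)\le\frac{4\sigma_T\Delta^2}{T+2}\le\frac{12\bar\sigma\Delta^2}{T+2},\qquad\Viol(x_T)\le\frac{2G}{T+1}.
\]
\end{theorem}

\begin{proof}
Each doubling loop terminates, because $\Phi_\alpha\le L_F\Delta$.

\paragraph{Optimality.} The stopping test and \eqref{eq:cert} give $\Gap(x_T)\le2\alpha_T\Delta^2$, which is the first inequality. It remains to show that $\sigma_{t+1}\le3\bar\sigma$ whenever a doubling occurs in iteration $t+1$.

Suppose one does, and put $\alpha'=\sigma_t\theta_{t+1}$. Then
\begin{equation}\label{eq:fail}
\tfrac32\alpha'\Delta^2<\Phi_{\alpha'}(x_{t+1})\le L_F\Delta .
\end{equation}
Since $\theta_t\le\frac32\theta_{t+1}$, it follows that $\alpha_t<L_F/\Delta$. Apply Lemma~\ref{lem:descent} at $x_t$ with $f=F(x_{t+1/2})$. The bound on $\alpha_t$ gives $\kappa\le\theta_t(M-2L)$. With $\rho=\|q-p\|$ we have $\|x_{t+1}-x_{t+1/2}\|=\theta_t\rho$, so
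\begin{equation}\label{eq:E}
\frac E{\theta_t}\le\max_{0\le r\le\Delta}\Bigl\{L\rho r-\frac{\sigma_t-M+2L}2r^2\Bigr\}-\frac{(1-\theta_t)\sigma_t}2\rho^2 .
\end{equation}
We also have $(1-\theta_t)\Phi_{\alpha_t}(x_t)\le\frac32(1-\theta_t)\alpha_t\Delta^2$. This follows from the test if $t\ge1$, and from $\theta_0=1$ if $t=0$. Furthermore,
\[
\frac32(1-\theta_t)\alpha_t+\frac{\alpha_t-(1-\theta_t)\alpha'}2=\frac32\alpha_t\Bigl(\frac t{t+2}+\frac1{t+3}\Bigr)\le\frac32\alpha_t\frac{t+2}{t+3}=\frac32\alpha'.
\]
Hence $\Phi_{\alpha'}(x_{t+1})\le\frac32\alpha'\Delta^2+E$, and \eqref{eq:fail} forces $E>0$.

If $t\ge1$ and $\sigma_t\ge M$, then $1-\theta_t\ge\frac13$, and \eqref{eq:E} gives $E/\theta_t\le L\rho^2/4-L\rho^2/3\le0$. This is impossible. So $t=0$ or $\sigma_t<M$, and in either case $\sigma_t\le\bar\sigma$.

Dropping the terms containing $\sigma_t$ from \eqref{eq:E} gives $E\le\frac12\theta_tM\Delta^2\le\frac34\theta_{t+1}M\Delta^2$. Consequently
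\[
\Phi_{\alpha'}(x_{t+1})\le\tfrac32\bigl(\sigma_t+\tfrac M2\bigr)\theta_{t+1}\Delta^2 .
\]
Since $\Phi_\alpha$ is nonincreasing in $\alpha$, the loop stops at any $\sigma\ge\sigma_t+M/2$. Therefore $\sigma_{t+1}<2\sigma_t+M\le3\bar\sigma$.

\paragraph{Feasibility.} Apply Lemma~\ref{lem:feas} with $q_t=p_{\alpha_t}(x_t,F(x_{t+1/2}))$.
\end{proof}

\begin{remark}
The quantity $4\sigma_T\Delta^2/(T+2)$ is a computable certificate for the gap. For affine constraints $M=2L$, so the bound involves neither their number nor their conditioning. The order $1/T$ of the gap is optimal: on smooth convex--concave problems with bilinear coupling over Euclidean balls of large dimension, deterministic first-order methods have worst-case duality gap $\Omega(1/T)$ \cite{OX}, and $\Gap$ dominates the duality gap. We make no optimality claim for the violation.
\end{remark}

\section{Degenerate Constraints: The Optimal Rate without a Qualification}\label{sec:mom}

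The constant in Theorem~\ref{thm:extra} blows up as $s\to0$. When $s=0$ a Lagrange multiplier need not exist, as for $g(x)=x_2^2$ and $F\equiv(0,1)$ on a disk. We now handle all such problems by carrying the previous velocity into the subproblem. Momentum under velocity constraints was introduced for minimization in \cite{MJ23}, and the operator correction below resembles that of \cite{CZ23}.

\begin{algorithm}[H]
\caption{BCGM--Momentum}\label{alg:mom}
\begin{algorithmic}[1]
\Require $x_0\in X$ and $0<\eta\le1/(2L)$. Set $v_{-1}=0$ and $y_{-1}=x_0$
\For{$t=0,1,\dots$}
\State Set $\theta_t=2/(t+2)$, $\alpha_t=\theta_t/\eta$ and $\beta_t=(t-1)/(t+2)$
\State $y_t=x_t+\eta\beta_tv_{t-1}$
\State $v_t=v_{\alpha_t}\bigl(x_t,\ F(y_t)-(1-\theta_t)F(y_{t-1})-\beta_tv_{t-1}\bigr)$
\State $x_{t+1}=x_t+\eta v_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mom}
Under Assumptions~\ref{ass:F} and \ref{ass:g} alone, Algorithm~\ref{alg:mom} satisfies, for every $T\ge1$,
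\[
\Gap(x_T)\le\frac{\Delta^2}{\eta(T+1)},\qquad\Viol(x_T)\le\frac{2G}{T+1}.
\]
For $\eta=1/(2L)$, every iterate $x_T$ with $T\ge2\max\{L\Delta^2,L_g\Delta,\ell_g\Delta^2\}/\epsilon$ is a strong $\epsilon$-solution.
\end{theorem}

\begin{proof}
Let $p_t=x_t+v_t/\alpha_t\in\cP(x_t)$ and $p_{-1}=x_0$. Put $A_t=t(t+1)/2$, so that $A_{t+1}\theta_t=t+1$ and $A_{t+1}(1-\theta_t)=A_t$. For $t\ge1$ we have $p_{t-1}-x_t=(1-\theta_{t-1})v_{t-1}/\alpha_{t-1}$. Hence $\alpha_t(p_{t-1}-x_t)=\beta_tv_{t-1}$, and both sides vanish for $t=0$. The algorithm therefore reads
\begin{gather*}
y_t=x_t+\theta_t(p_{t-1}-x_t),\qquad x_{t+1}=x_t+\theta_t(p_t-x_t),\\
p_t=\proj_{\cP(x_t)}\Bigl(p_{t-1}-\frac\eta{t+1}\hat h_t\Bigr),\qquad\hat h_t:=A_{t+1}F(y_t)-A_tF(y_{t-1}).
\end{gather*}
In particular, all these points lie in $X$.

\paragraph{Optimality.} Fix $u\in\cC$. Put $h_t=A_{t+1}F(x_{t+1})-A_tF(x_t)$ and $\Gamma_t=A_tF(x_t)^\top(x_t-u)$. Since $A_{t+1}(p_t-x_{t+1})=A_t(p_t-x_t)$,
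\[
h_t^\top(p_t-u)=\Gamma_{t+1}-\Gamma_t+A_t\bigl(F(x_{t+1})-F(x_t)\bigr)^\top(p_t-x_t).
\]
The last term is nonnegative by monotonicity, and $\Gamma_0=0$. Thus
\begin{equation}\label{eq:regret}
\Gamma_T\le\sum_{t<T}h_t^\top(p_t-u).
\end{equation}

Write $d_t=\|p_t-u\|^2$ and $\rho_t=\|p_t-p_{t-1}\|$. Since $u\in\cP(x_t)$ for every $t$, the projection inequality gives $\hat h_t^\top(p_t-u)\le\frac{t+1}{2\eta}(d_{t-1}-d_t-\rho_t^2)$. Summing and using $d_t\le\Delta^2$,
\begin{equation}\label{eq:hat}
\sum_{t<T}\hat h_t^\top(p_t-u)\le\frac1{2\eta}\Bigl(T\Delta^2-Td_{T-1}-\sum_{t<T}(t+1)\rho_t^2\Bigr).
\end{equation}

Next, $h_t-\hat h_t=e_{t+1}-e_t$, where $e_t=A_t(F(x_t)-F(y_{t-1}))$. We have $e_0=0$. Also $\|e_{t+1}\|\le(t+1)L\rho_t$, because $x_{t+1}-y_t=\theta_t(p_t-p_{t-1})$. Summation by parts gives
\begin{align*}
\sum_{t<T}(e_{t+1}-e_t)^\top(p_t-u)&=e_T^\top(p_{T-1}-u)-\sum_{t=1}^{T-1}e_t^\top(p_t-p_{t-1})\\
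&\le\frac{LT}2(\rho_{T-1}^2+d_{T-1})+\sum_{t=1}^{T-1}\frac{Lt}2(\rho_{t-1}^2+\rho_t^2)\\
&\le\frac{LT}2d_{T-1}+L\sum_{t<T}(t+1)\rho_t^2 .
\end{align*}
Add this to \eqref{eq:hat} and use $L\le1/(2\eta)$. By \eqref{eq:regret}, $\Gamma_T\le T\Delta^2/(2\eta)$. Dividing by $A_T$ and maximizing over $u$ proves the gap bound.

\paragraph{Feasibility.} Apply Lemma~\ref{lem:feas} with $q_t=p_t$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:regret} bounds the strong gap of the current iterate by a regret. It is in the spirit of the anytime online-to-batch conversion for minimization \cite{Cut} and the reduction for games with linear utilities in \cite{CLWZ}. The summation by parts follows \cite{MT}. The gap estimate uses only that each $\cP(x_t)$ is a closed convex set between $\cC$ and $X$, which is why no multiplier appears.
\end{remark}

\section{Lower Complexity Bounds for Single-Step Methods}\label{sec:lower}

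A \emph{single-step BCGM method} iterates $x_{t+1}=x_t+\eta_tv_{\alpha_t}(x_t,F(x_t))$. The parameters $\alpha_t>0$ and $\eta_t\ge0$ satisfy $\theta_t=\alpha_t\eta_t\le1$, and may otherwise depend arbitrarily on $T$ and on all oracle answers so far. In this section $g(x)=\frac12(\|x\|^2-1)$ is the only constraint, and $J$ is the rotation of $\mathbb R^2$ by a right angle. We use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:CS}
(1-\theta)^2a^2+\theta^2b^2\ge(a^{-2}+b^{-2})^{-1},\qquad a,b>0 .
\end{equation}
The first theorem concerns the rotation instance of \cite{YJSY}, on which the strong and weak gaps both equal $\|x\|$.

\begin{theorem}[Last iterate]\label{thm:rot}
Let $F(x)=Jx$, $X=B(0,R)$ with $R\ge1$, and $\|x_0\|=1$.
\begin{enumerate}
\item[(i)] Every single-step BCGM method has $\Gap(x_T)\ge(1+T/R^2)^{-1/2}$.
\item[(ii)] Replace \eqref{eq:ball} by $\|v\|\le V_t$, for any radii that keep the subproblems feasible, and project each iterate onto $X$. Then $\Gap(x_T)\ge1$ for all $T$.
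\end{enumerate}
\end{theorem}

\begin{proof}
If the linearized constraint is present and tight at $v_t$, convexity gives $g(x_t+\eta_tv_t)\ge(1-\theta_t)g(x_t)\ge0$. Then $\|x_{t+1}\|\ge1$ in both settings. Otherwise that constraint can be deleted from the subproblem.

In (ii), $v_t$ is then a multiple of $Jx_t$, so the norm does not decrease. This proves (ii).

In (i), the target point is then $p=\tau(x_t-Jx_t/\alpha_t)$ with $\tau\in(0,1]$. If $\tau=1$, the norm does not decrease. If $\tau<1$, then $\|p\|=R$ and $x_t^\top p\ge0$, so $\|x_{t+1}\|^2\ge(1-\theta_t)^2\|x_t\|^2+\theta_t^2R^2$. By \eqref{eq:CS}, in every case
\[
\|x_{t+1}\|^{-2}\le\max\{1,\ \|x_t\|^{-2}+R^{-2}\}.
\]
Induction proves (i).
\end{proof}

The rotation is easy for a method that may post-process its iterates. The next theorem shows that post-processing cannot help in general.

\begin{theorem}[Arbitrary output]\label{thm:any}
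Let $T\ge1$, $N=4T+1$, $X=\cC=B(0,1)\subset\mathbb R^3$ and $x_0=(1,0,0)$. There are two monotone $1$-Lipschitz operators with the following property. Run any single-step BCGM method, and compute a point $z\in\mathbb R^3$ by any rule from the oracle answers at $x_0,\dots,x_T$. Then, for one of the two operators,
\[
\max_{u\in\cC}F(u)^\top(z-u)\ge\frac1{48\sqrt{N\log_2N}}.
\]
\end{theorem}

\begin{proof}
Write $x=(\xi,\omega)\in\mathbb R^2\times\mathbb R$ and put $\varepsilon=1/(12\sqrt{N\log_2N})$. Define
\[
F_0(x)=(J\xi,\,-\varepsilon),\qquad F_1(x)=\bigl(J\xi,\,-\varepsilon+8\varepsilon(\omega-\tfrac14)_+\bigr).
\]
Both are monotone and $1$-Lipschitz, and they agree for $\omega\le\frac14$. For $u_0=(0,0,1)$, $u_1=(0,0,\frac12)$ and any $z$,
\[
F_0(u_0)^\top(z-u_0)+F_1(u_1)^\top(z-u_1)=\varepsilon(1-z_3)+\varepsilon(z_3-\tfrac12)=\frac\varepsilon2 .
\]
It therefore suffices to show that the run on $F_0$ has $\omega_t\le\frac14$ for all $t\le T$. The two runs then have the same output, and one of the two gaps is at least $\varepsilon/4$.

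\paragraph{The recursion.} Here $\cP(x)=X$, so the target point is $p=\tau(x_t-F_0(x_t)/\alpha_t)$ with $\tau\in(0,1]$. Put $r_t=\|\xi_t\|$, $\beta=1-\theta_t+\theta_t\tau\in(0,1]$ and $\gamma=\theta_t\tau/\alpha_t$. Then
\[
r_{t+1}^2=(\beta^2+\gamma^2)r_t^2,\qquad\omega_{t+1}=\beta\omega_t+\gamma\varepsilon .
\]
We separate short steps from long ones. Let $\gamma'=\gamma$ if $\gamma\le1$, and $\gamma'=0$ otherwise. Then $\omega_t=\varepsilon(S_t+U_t)$, where $S_0=U_0=0$ and
\[
S_{t+1}=\beta S_t+\gamma',\qquad U_{t+1}=\beta U_t+\gamma-\gamma'.
\]
With $H_t=2+\log_2(Nr_t^2)$, we prove by induction on $t\le T$ that
\begin{equation}\label{eq:ind}
r_t^{-2}\le1+4t,\qquad U_t\le3\sqrt N\,r_t,\qquad S_t^2\le tH_t .
\end{equation}
These bounds hold at $t=0$. They imply $r_t\ge N^{-1/2}\ge\varepsilon$ and $H_t\ge2$. Since $r_t\le1$ and $\log_2N>9/4$, they also imply the required estimate
\[
0\le\omega_t\le\varepsilon\Bigl(3\sqrt N+\sqrt{T(2+\log_2N)}\Bigr)\le3\varepsilon\sqrt{N\log_2N}=\tfrac14 .
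\]
Assume \eqref{eq:ind} for some $t<T$.

\paragraph{The radius.} If $\tau=1$, then $r_{t+1}\ge r_t$. Otherwise $p=(p_\xi,p_\omega)$ is a unit vector with $\xi_t^\top p_\xi\ge0$ and
\[
0\le p_\omega\le\tfrac14+\tau\varepsilon/\alpha_t\le\tfrac14+\tau r_t/\alpha_t\le\tfrac14+\|p_\xi\|.
\]
This forces $\|p_\xi\|\ge\frac12$. Hence $r_{t+1}^2\ge(1-\theta_t)^2r_t^2+\theta_t^2/4$, and \eqref{eq:CS} gives $r_{t+1}^{-2}\le r_t^{-2}+4$. In particular $H_{t+1}\ge2$.

\paragraph{Long steps.} Always $r_{t+1}\ge\beta r_t$. If $\gamma>1$, then $\beta\le\gamma$, so
\[
r_{t+1}-\beta r_t\ge(\sqrt2-1)\gamma r_t\ge\frac\gamma{3\sqrt N}.
\]
In both cases $U_{t+1}\le3\sqrt N\,r_{t+1}$.

\paragraph{Short steps.} By the Cauchy--Schwarz inequality, $S_{t+1}^2\le(t+1)(\beta^2H_t+\gamma'^2)$. Put $\mu=\beta^2+\gamma'^2\in(0,2]$, so that $H_{t+1}\ge H_t+\log_2\mu$. If $\mu\ge1$, then
\[
\beta^2H_t+\gamma'^2=\beta^2(H_t-1)+\mu\le H_t+\mu-1\le H_t+\log_2\mu\le H_{t+1}.
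\]
If $\mu<1$, then $\mu\log_2(1/\mu)\le2(1-\mu)$, and so
\[
\beta^2H_t+\gamma'^2\le\mu H_t\le\mu H_{t+1}+2(1-\mu)\le H_{t+1}.
\]
Thus $S_{t+1}^2\le(t+1)H_{t+1}$, which completes the induction.
\end{proof}

\begin{remark}
The two operators do not depend on the method, and the proof applies to each realization of any random choices. The same bound therefore holds in expectation for randomized methods.
\end{remark}

\section{Conclusion}\label{sec:concl}

The position of the safeguard decides whether a single-step primal method can succeed in the last iterate. A ball centered at zero fails on a rotation for every radius. The shifted ball \eqref{eq:ball} gives the sharp gap rate $T^{-1/2}$ and a vanishing constraint violation. A second subproblem improves both rates to $\cO(1/T)$, and a momentum term achieves this without any constraint qualification.

We have not determined whether Algorithm~\ref{alg:extra} keeps its rate without Slater's condition, or whether the logarithm in Theorem~\ref{thm:any} can be removed. Our analysis also does not cover inexact subproblems or operators that are continuous but not Lipschitz.

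\end{document}
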